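\documentclass[letterpaper,12pt]{article}
\usepackage{natbib} \bibpunct{(}{)}{;}{a}{}{,}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\Lhat}{\widehat{L}}
\newcommand{\lambdahat}{\widehat{\lambda}}
\newcommand{\DBIC}{\widehat{\Delta}_{T,\mathrm{BIC}}}
\newcommand{\Binom}{\operatorname{Binom}}

\begin{document}

\title{A Short Proof of BIC Consistency for Repeated Motifs in Stochastic Blockmodels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a pattern of connectivity recurs across a network, a stochastic blockmodel can describe it with far fewer parameters by tying connection probabilities together.
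Al-Qadhi, Levin and Lyzinski showed that the Bayesian information criterion chooses correctly between such a repeated motif model and the unrestricted blockmodel, and they bounded both error probabilities.
We give a short, self-contained proof of their result.
Each error forces the same random variable to be large, namely the ratio of the maximized blockmodel likelihood to the likelihood of the true parameter, and Markov's inequality controls this ratio.
The proof computes no estimator and uses no inequality between divergences.
It recovers the stated bounds, removes the assumption on the edge probabilities, and lets the number of blocks grow.
\end{abstract}

\section{Introduction} \label{sec:intro}

Many networks are assembled from parts that resemble one another, as the two hemispheres of a brain do.
The stochastic blockmodel \citep[SBM;][]{holland} gives every pair of communities its own connection probability, and so makes no use of this resemblance.
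Hierarchical blockmodels \citep{peixoto,lyzinski} are more economical.
In the \emph{repeated motif hierarchical stochastic blockmodel} (RMHSBM) of \citet{all}, henceforth AQLL, all copies of a motif share their parameters.

The main theoretical result of AQLL, their Theorems 3.4 and 3.6, is that the Bayesian information criterion \citep[BIC;][]{schwarz} selects the RMHSBM when it is true, and selects the SBM when the RMHSBM is sufficiently misspecified.
Our aim is a simpler proof of these two theorems at full strength.
As a by-product, we also prove a corrected form of their Theorem 3.2, on the unpenalized likelihood ratio.

\subsection{Model selection in blockmodels}

Penalized likelihood has been studied extensively as a way to estimate the number of communities from unlabeled vertices \citep[see, for example,][]{wang,hu,cerqueira}.
In the problem of AQLL the labels are known, and the question is whether certain parameters are equal.
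For fixed interior parameters, the theorem of \citet{wilks} explains why the BIC retains a true null model, but it gives no error rate and does not cover parameters or dimensions that change with the network.
Error rates for nested models with i.i.d.\ data are studied by \citet{chambaz}.

The only earlier proof of the bounds of AQLL that we know of is their own.
They derive the maximum likelihood estimators and write the statistic as a sum of Kullback--Leibler divergences between blockwise and pooled estimators.
They bound each divergence below by Pinsker's inequality and above by a reverse Pinsker inequality, and they control both families of estimators by Bernstein-type bounds.
The reverse inequality has the pooled estimator in its denominator, so that estimator must also be kept away from $0$ and $1$.
The argument assumes upper and lower bounds on the edge probabilities (their Assumption 3.3).

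We work with the likelihood itself, and all of these steps drop out.
Let $R$ be the factor by which the likelihood of the fitted SBM exceeds that of the true parameter.
The likelihood ratio between the two fitted models is at most $R$ if the RMHSBM is true.
It is always at least $e^{\rho^2}/R$, where $\rho$ is the distance from the truth to the RMHSBM.
One elementary tail bound for $R$ therefore gives both theorems.
The complete proof consists of Appendices~\ref{app:lem}, \ref{app:null} and~\ref{app:alt}, and the only probabilistic inequality it quotes is Markov's.

\subsection{Bounds on likelihood ratios}

The two inequalities that we use are known in other forms.
The one-parameter tail bound in Lemma~\ref{lem:main}(i) is the bound of \citet{chernoff} and \citet{hoeffding} written in terms of likelihoods; see \citet{polzehl} for this form in exponential families.
We prove it from the monotone likelihood ratio property \citep{karlin}.
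Passing from such a tail bound to a moment bound is also standard.
\citet[Remark 3]{agrawal} notes that Hoeffding's inequality gives a moment bound of the kind we need, and his Theorem I.3, which has a longer proof, would replace our constant $3$ by $2$.
Lemma~\ref{lem:main}(ii) can be deduced from Pinsker's inequality, or from the variational formula for the R\'enyi divergence of order $1/2$ \citep{vanerven} together with Le Cam's inequality \citep[Chapter 2]{tsybakov}.
We obtain it by exchanging two factors in a product.
Our contribution is the reduction of both theorems of AQLL to these two facts, each proved here in a few lines.

\section{Background and Setup} \label{sec:setup}

\subsection{Stochastic Block Models}

As in the theorems of AQLL, community memberships are fixed and known.
The $n$ vertices are divided into $K^*$ blocks.
A \emph{cell} is an unordered pair $j=\{\ell,k\}$ of blocks, with $\ell=k$ allowed, so there are $m=((K^*)^2+K^*)/2$ cells.
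Cell $j$ contains $n_j\geq 1$ pairs of vertices, and we write
\[
N=\binom n2=\sum_j n_j
\quad\text{ and }\quad
n_{**}=\min_j n_j .
\]

\begin{defn}[Conditional SBM]
A graph follows the SBM with parameter $p\in[0,1]^m$ if its edges are independent and each vertex pair in cell $j$ is joined with probability $p_j$.
\end{defn}

\noindent Our $p_j$ is the $B^{(1)}_{\ell,k}$ of AQLL.
The edge counts $X_j\sim\Binom(n_j,p_j)$ of the cells are independent.
With the convention $0^0=1$, the likelihood of a parameter $q\in[0,1]^m$ is
\[
L(q)=\prod_j f_j(q_j),
\quad\text{ where }\quad
f_j(x)=x^{X_j}(1-x)^{n_j-X_j}.
\]

\subsection{Repeated Motif HSBM}

An RMHSBM places the blocks at the leaves of a rooted tree $T$.
All cells that run between two given sibling subtrees share a probability, as do corresponding cells in copies of the same motif.
Once the tree and the assignment of motifs are known, the model is thus a list of equalities among the $p_j$ (AQLL, Equation (1)).
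We record these as a partition $\Gamma$ of the cells into \emph{classes}.
Our results hold for every partition, whether or not it comes from a tree.

\begin{defn}[Tied parameter]
A vector $q\in[0,1]^m$ is \emph{tied} if it is constant on each class $\gamma\in\Gamma$.
The RMHSBM consists of the SBMs whose parameter is tied.
\end{defn}

\noindent Tying removes $d=m-|\Gamma|$ parameters, and we assume $d\geq1$.
For $\gamma\in\Gamma$, let
\[
n_\gamma=\sum_{j\in\gamma}n_j,\qquad
\bar p_\gamma=\frac1{n_\gamma}\sum_{j\in\gamma}n_jp_j,\qquad
\sigma_\gamma^2=\frac1{n_\gamma}\sum_{j\in\gamma}n_j(p_j-\bar p_\gamma)^2 .
\]
Here $\bar p_\gamma$ is the expected edge density of the class, written $\E\widehat B^{(0)}_\gamma$ by AQLL.
Since a weighted mean minimizes the weighted sum of squared deviations, the squared distance from $p$ to the RMHSBM is
\begin{equation} \label{eq:rho}
\rho^2:=\min_{q\text{ tied}}\sum_j n_j(p_j-q_j)^2
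=\sum_{\gamma\in\Gamma}\sum_{j\in\gamma}n_j(p_j-\bar p_\gamma)^2 .
\end{equation}
All of these quantities, including $K^*$, $\Gamma$ and $p$, may depend on $n$.

\section{Main Results} \label{sec:results}

We compare the hypotheses
\[
H_0:\ p\text{ is tied},\qquad\qquad H_1:\ p\in[0,1]^m\text{ is unrestricted},
\]
and write $\bbP_0$ and $\bbP_1$ for probabilities under them.
With $\fhat_j=\max_{x\in[0,1]}f_j(x)$, the maximized likelihoods are
\[
\Lhat_0=\max_{q\text{ tied}}L(q)
\quad\text{ and }\quad
\Lhat_1=\prod_j\fhat_j .
\]
These maxima are attained and positive.
Since $L(p)>0$ almost surely, we may define
\[
R_j=\frac{\fhat_j}{f_j(p_j)}
\quad\text{ and }\quad
R=\prod_jR_j=\frac{\Lhat_1}{L(p)} .
\]
Everything below follows from one lemma, whose proof is in Appendix~\ref{app:lem}.

\begin{lem} \label{lem:main}
For every $p\in[0,1]^m$ and every cell $j$, the following hold.
\begin{itemize}
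\item[(i)] For all $u>0$, we have $\bbP(R_j\geq u)\leq 2/u$ and $\bbP(R\geq u)\leq 3^m/\sqrt u$.
\item[(ii)] Almost surely, $f_j(x)\leq R_j\,\fhat_j\,e^{-n_j(p_j-x)^2}$ for all $x\in[0,1]$ simultaneously.
\end{itemize}
\end{lem}

\subsection{Likelihood Ratio Testing} \label{sec:LLR}

We first record how the unpenalized statistic reacts to variation within a class.
This motivates the penalty, but is not needed for the results of Section~\ref{sec:BIC}.
The likelihood ratio statistic of the class $\gamma$ is
\[
-2\lambdahat_\gamma=2\log\frac{\prod_{j\in\gamma}\fhat_j}{\max_{x\in[0,1]}\prod_{j\in\gamma}f_j(x)} .
\]
The next theorem, proved in Appendix~\ref{app:llr}, shows that any fixed amount of variation makes it grow linearly in $n_\gamma$ as the cells grow.

\begin{thm} \label{thm:llr}
For every $p\in[0,1]^m$ and every $\gamma\in\Gamma$,
\[
\bbP\left(\sigma_\gamma^2n_\gamma\leq-2\lambdahat_\gamma\leq 2n_\gamma\log2\right)
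\geq1-2\sum_{j\in\gamma}e^{-\sigma_\gamma^2n_j/2}.
\]
\end{thm}

\begin{rem} \label{rem:llr}
Let $\epsilon_S>0$ be the least distance between any $p_j$ and the \emph{unweighted} mean of its class.
Theorem 3.2 of AQLL asserts that, with $t=\min(\epsilon_S/3,\delta/2)$,
\begin{equation} \label{eq:theirs}
\bbP\left(\frac{\epsilon_S^2n_\gamma}{9}\leq-2\lambdahat_\gamma\leq\frac{8n_\gamma}{\delta}\right)
\geq1-2e^{-2t^2n_\gamma}-2\sum_{j\in\gamma}e^{-2t^2n_j}.
\end{equation}
We take the sign of the last term from their proof, in which $\delta\in(0,1)$ serves as a margin separating the probabilities from $0$ and $1$.
That proof identifies the unweighted mean with $\bar p_\gamma$.
When the two agree, for example when the cells of $\gamma$ have equal sizes, we have $\sigma_\gamma\geq\epsilon_S$, and Theorem~\ref{thm:llr} implies~\eqref{eq:theirs} for every $\delta\in(0,1)$.
The same holds for arbitrary sizes if $\epsilon_S$ is defined using $\bar p_\gamma$.
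Without some such correction, \eqref{eq:theirs} can fail; an example is given in Appendix~\ref{app:llr}.
\end{rem}

\subsection{Penalized Model Selection and Comparison} \label{sec:BIC}

The BIC difference studied by AQLL is
\begin{equation} \label{eq:bic}
\DBIC=2\log\frac{\Lhat_1}{\Lhat_0}-d\log N .
\end{equation}
Negative values favor the RMHSBM and positive values favor the SBM.
Each of the two theorems below gives a bound valid for all $n$, followed by the bound stated by AQLL.
Neither requires their Assumption 3.3.
The first contains their Theorem 3.4, and is proved in Appendix~\ref{app:null}.

\begin{thm} \label{thm:null}
Under $H_0$,
\[
\bbP_0\big(\DBIC\geq0\big)\leq3^mN^{-d/4}.
\]
In particular, let $c_2$ be a constant with
$0<c_2\leq\frac1{16}\left(1-\frac{2|\Gamma|}{(K^*)^2+K^*}\right)$.
Once $n$ is large enough that $N^{c_2}\geq3$,
\[
\bbP_0\big(\DBIC<0\big)\geq
1-\exp\left\{-\big((K^*)^2+K^*\big)-\frac{c_2\log n_{**}}{2+2\sqrt{c_2}/3}\right\}.
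\]
\end{thm}

Under the alternative, AQLL measure misspecification as follows.

\begin{defn}[Incompatibility]
For $M,\eta>0$, the RMHSBM is \emph{$(M,\eta)$-incompatible} with the true SBM if at least $M$ cells $j$ satisfy $|p_j-\bar p_\gamma|>\eta$, where $\gamma$ is the class of $j$.
\end{defn}

\noindent The second theorem contains their Theorem 3.6, and is proved in Appendix~\ref{app:alt}.

\begin{thm} \label{thm:alt}
Under $H_1$,
\[
\bbP_1\big(\DBIC\leq0\big)\leq3^mN^{d/4}e^{-\rho^2/2}.
\]
In particular, suppose that the RMHSBM is $(M,\eta)$-incompatible with the true SBM and that $\eta^2M=\omega\big((K^*)^2n_{**}^{-1}\log n\big)$.
For every $c_3>0$ and all sufficiently large $n$,
\[
\bbP_1\big(\DBIC>0\big)\geq
1-4(K^*)^2\exp\left\{-\frac{c_3\log n_{**}}{2+2\sqrt{c_3}/3}\right\}.
\]
\end{thm}

\begin{rem} \label{rem:single}
A class with one cell contributes the same factor to $\Lhat_0$ and $\Lhat_1$, and contributes nothing to $d$ or $\rho^2$.
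Such cells may be left out of all the products in the proofs.
At most $2d$ cells remain, so $3^m$ may be replaced by $9^d$ in both theorems.
The error under $H_0$ is then at most $(9N^{-1/4})^d$, which tends to zero with no further condition.
Under $H_1$, the error is at most $(9n^{-\varepsilon/2})^d$ whenever $\rho^2\geq(1+\varepsilon)d\log n$.
\end{rem}

\section{Discussion and Conclusion} \label{sec:conclusion}

The BIC can discard a true motif structure, or accept one far from the truth, only if the fitted SBM explains the graph much better than the true parameter does.
The tail bound for this event depends only on the number of cells.
This is why the argument needs no lower bound on the edge probabilities and no balance among the blocks.
It even allows probabilities equal to zero, which is relevant to the connectome data of AQLL, where many cells contain no edges.

We have not optimized the constants.
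Like the theorems that it reproves, our analysis takes the memberships, the tree and the motif assignment as given, and it does not address their estimation from the graph.

\newpage
\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem:main}} \label{app:lem}

\begin{proof}
(i) If $p_j\in\{0,1\}$, then $R_j=1$ almost surely and the first bound is trivial.
Otherwise, for each $x\in[0,1]$ the ratio $f_j(x)/f_j(p_j)$ has mean $\sum_k\binom{n_j}{k}x^k(1-x)^{n_j-k}=1$.
By Markov's inequality, the event
\[
E_x=\{f_j(x)/f_j(p_j)\geq u\}
\]
has probability at most $1/u$.
For $x\geq p_j$ the ratio is nondecreasing in $X_j$, so $E_x$ has the form $\{X_j\geq k\}$.
These events are nested and finite in number, so one of them contains all the others.
The same holds for $x\leq p_j$, with events $\{X_j\leq k\}$.
Hence $\{R_j\geq u\}=\bigcup_xE_x$ is the union of just two of the $E_x$, and has probability at most $2/u$.

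It follows that
\[
\E\sqrt{R_j}=\int_0^\infty\bbP(R_j\geq t^2)\,dt\leq1+\int_1^\infty\frac{2}{t^2}\,dt=3 .
\]
The $R_j$ are independent, so $\E\sqrt R\leq3^m$, and Markov's inequality gives the second bound.

\medskip
(ii) For all $a,b\geq0$ we have $a^{X_j}b^{n_j-X_j}\leq(a+b)^{n_j}\fhat_j$.
This is the inequality $f_j(a/(a+b))\leq\fhat_j$, unless $a=b=0$, when both sides vanish.
Exchange two factors in $f_j(p_j)f_j(x)$ and apply it to each bracket:
\begin{align*}
f_j(p_j)f_j(x)
&=\Big[p_j^{X_j}(1-x)^{n_j-X_j}\Big]\Big[x^{X_j}(1-p_j)^{n_j-X_j}\Big]\\
&\leq(1+p_j-x)^{n_j}(1-p_j+x)^{n_j}\,\fhat_j^{\,2}
=\big(1-(p_j-x)^2\big)^{n_j}\fhat_j^{\,2}
\leq e^{-n_j(p_j-x)^2}\fhat_j^{\,2}.
\end{align*}
Dividing by $f_j(p_j)$ gives the claim.
\end{proof}

\section{Proof of Theorem \ref{thm:llr}} \label{app:llr}

\begin{proof}
The upper bound always holds, since $\fhat_j\leq1$ and $\prod_{j\in\gamma}f_j(1/2)=2^{-n_\gamma}$.
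By Lemma~\ref{lem:main}(i), with at least the stated probability we have $R_j<e^{\sigma_\gamma^2n_j/2}$ for all $j\in\gamma$.
Also, $\sum_{j\in\gamma}n_j(p_j-x)^2\geq\sigma_\gamma^2n_\gamma$ for every $x$.
On that event, Lemma~\ref{lem:main}(ii) therefore gives
\[
\max_x\prod_{j\in\gamma}f_j(x)\leq e^{\sigma_\gamma^2n_\gamma/2}\,e^{-\sigma_\gamma^2n_\gamma}\prod_{j\in\gamma}\fhat_j ,
\]
which is the lower bound.
\end{proof}

\noindent\textbf{The example for Remark~\ref{rem:llr}.}
Take three blocks of sizes $ah$, $h$ and $h$.
Let the diagonal cells form one class $\gamma$ and the off-diagonal cells another, as for three copies of a one-block motif.
Fix $0<\epsilon<1/8$.
Give each class the probabilities $(\frac14+2\epsilon,\frac14-\epsilon,\frac14-\epsilon)$, with the first value in $\gamma$ going to the first block.
Then $\epsilon_S=\epsilon$.
Writing $H$ for the binary entropy in nats, we have $\log\fhat_j=-n_jH(X_j/n_j)$, and likewise for the pooled maximum.
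As $h\to\infty$, the law of large numbers gives
\[
\frac{-2\lambdahat_\gamma}{n_\gamma}\longrightarrow
2H\Big(\sum_{j\in\gamma}w_jp_j\Big)-2\sum_{j\in\gamma}w_jH(p_j)
\quad\text{in probability, where }\ w=\frac{(a^2,1,1)}{a^2+2}.
\]
This limit tends to $0$ as $a\to\infty$, so we may fix an integer $a$ for which it is less than $\epsilon^2/9$.
As $h\to\infty$, the left side of~\eqref{eq:theirs} then tends to $0$, while the right side tends to $1$.

\section{Proof of Theorem \ref{thm:null}} \label{app:null}

\begin{proof}
Since $p$ is tied, $\Lhat_0\geq L(p)$, and so $\Lhat_1/\Lhat_0\leq R$.
By~\eqref{eq:bic}, $\DBIC\geq0$ therefore forces $R\geq N^{d/2}$.
By Lemma~\ref{lem:main}(i), this has probability at most $3^mN^{-d/4}$.

The condition on $c_2$ says that $d\geq16c_2m$.
When $N^{c_2}\geq3$, using $9>e^2$ and $N\geq n_{**}$,
\[
3^mN^{-d/4}\leq\big(3N^{-4c_2}\big)^m\leq\big(N^{-c_2}/9\big)^m\leq e^{-2m}\,n_{**}^{-c_2}.
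\]
As $2m=(K^*)^2+K^*$, this is at most the stated error probability.
\end{proof}

\section{Proof of Theorem \ref{thm:alt}} \label{app:alt}

\begin{proof}
Let $q$ be a tied vector with $L(q)=\Lhat_0$.
Take $x=q_j$ in Lemma~\ref{lem:main}(ii), multiply over the cells and use~\eqref{eq:rho} to get
\[
\Lhat_0\leq R\,\Lhat_1\,e^{-\rho^2}.
\]
By~\eqref{eq:bic}, $\DBIC\leq0$ therefore forces $R\geq e^{\rho^2}N^{-d/2}$.
By Lemma~\ref{lem:main}(i), this has probability at most $3^mN^{d/4}e^{-\rho^2/2}$.

Under the incompatibility assumption, \eqref{eq:rho} gives $\rho^2\geq n_{**}M\eta^2=\omega\big((K^*)^2\log n\big)$.
Meanwhile $3^mN^{d/4}\leq(3\sqrt n)^{(K^*)^2}$, because $d\leq m\leq(K^*)^2$ and $N\leq n^2$.
The bound is thus $\exp\{-\omega((K^*)^2\log n)\}$.
For large $n$ it is at most $n^{-c_3}\leq n_{**}^{-c_3/2}$, which is at most the stated error probability.
\end{proof}

\end{document}
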